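# The Price of Adapting the Split in Ensemble Bootstrapped Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Bootstrapped Q-Learning (EBQL) lets one of $K$ tables select the next action and the others evaluate it. Since the best split between these roles depends on the action gap, its authors suggested choosing the number of selectors from the data. We ask whether the resulting algorithm converges. We prove that every fixed split converges in every finite discounted MDP. In contrast, every non-constant step-function rule that sets the split from the learner's own action gap has, in some MDP, a stable fixed point with a suboptimal policy. We then determine, up to absolute constants, the largest effective horizon at which all sequential rules with at most $j$ selectors converge. It is infinite for $j=1$, of order $K$ for $j=2$, and of order $\min\{\sqrt K,K/j\}$ for $j\ge3$. Finally, drawing the updated table independently of the selectors restores convergence for every rule.

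## 1. Introduction

Q-learning (Watkins & Dayan, 1992) selects and evaluates the next action with the same noisy table, which biases its targets upward. Double Q-learning (van Hasselt, 2010) gives the two tasks to different tables. Peer et al. (2021) showed that dividing the data evenly between the tasks is suboptimal already for two Gaussian actions. Their algorithm, EBQL, uses one ensemble member for selection and $K-1$ for evaluation.

Their analysis also shows that no single split is best. The optimal share of selection data is near zero for very small and very large gaps, and reaches about $0.4$ in between. They therefore propose, as future work, to vary the number of selectors during learning.

For a single estimate, this proposal appears harmless. If the split is chosen without looking at the evaluators, the estimator still cannot overestimate. Under bootstrapping, however, the estimate is written into one of the selectors. Members that disagree then choose different splits and receive different targets, which can make them disagree more. We determine when this feedback sustains itself.

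**Contributions.**

- We prove convergence for every fixed split, and for every adaptive split once the updated member is drawn independently (Theorem 1).
- We show that a rule based on the learner's gap converges in all MDPs if and only if it is constant (Theorem 2).
- We find the order of the critical horizon for every ensemble size and every cap on the number of selectors (Theorem 3). With up to three selectors, a guarantee at horizon $H$ takes $\Theta(H^2)$ members.

## 2. Preliminaries

### 2.1 Model-Free Reinforcement Learning

We consider finite MDPs with discount factor $\gamma<1$, effective horizon $H=1/(1-\gamma)$ and optimal values $Q^*,V^*$. Rewards have means $\bar r(s,a)$ and finite variances. Every state has at least two actions. A transition may end the episode, in which case the next-state value is zero.

### 2.2 The Ensemble Estimator

At a given state, the $K\ge2$ tables form an *array* $x=(x_k(a))$, with a row for each member and a column $x(a)\in\mathbb R^K$ for each action. For $J\subseteq[K]$, let $x_J(a)$ be the average over $J$, and put $\bar x=x_{[K]}$. A *committee* $J$ selects an action, and the remaining members evaluate it:
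$$\pi(J)=\arg\max_a x_J(a),\qquad Y(J)=x_{J^c}(\pi(J)).$$
Ties go to the first action. We write $m=\max_a\bar x(a)=\bar x(a^*)$ and $c=1/(K-1)$. A scalar added to a vector is added to every coordinate, and $1_I$ is the indicator vector of $I$.

### 2.3 Split Rules

Let $\sigma$ be a uniformly random ordering of the members, and let $J_n=\{\sigma_1,\dots,\sigma_n\}$. A *split rule* chooses a size $\tau\in\{1,\dots,K-1\}$, and the estimate is $Y(J_\tau)$. We call $\sigma_1$ the *learner*.

- A rule is **sequential** if, given the tables and the history, $\tau$ is a possibly randomized stopping time for $\sigma_1,\sigma_2,\dots$
- It is **blind** if $\tau$ is chosen before $\sigma$ is drawn.
- It is **honest** if the decision to stop at $n$ depends only on the rows $x_{\sigma_1},\dots,x_{\sigma_n}$.
- It is a **gap rule** if $\tau=f(\Delta)$, where $\Delta$ is the difference between the two largest entries in the learner's row. Here $f$ is a step function with finitely many pieces, each of positive length. The rule *uses* the values of $f$.

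Gap rules are honest. Honest rules and blind rules are sequential.

Honest rules keep the underestimation property of Peer et al. (2021, Lemma 1). Indeed, if the rows are independent with common mean $\mu$, conditioning on the selectors and their rows gives $\mathbb E Y=\mathbb E\mu_{\pi(J_\tau)}\le\max_a\mu_a$.

Blind rules can lose this property. Take $K=3$, a zero column, and a second column of independent fair signs. Use $\tau=1$ if most signs are positive and $\tau=2$ otherwise. Then $\mathbb EY=1/8$, although both means are zero.

## 3. Related Work

**Convergence with several estimators.** Double Q-learning is analyzed by contracting the difference between its two tables (van Hasselt, 2010; Xiong et al., 2020; Zhao et al., 2021). The one-selector ensemble update also appears in Duryea et al. (2016). Closest to Theorem 1, Wang & Vinel (2020) state convergence for one selector and one random evaluator, arguing through pairwise differences. For $K\ge3$, a backup can increase the largest pairwise difference (Section 6), so we use another measure of disagreement. The framework of Lan et al. (2020) requires a non-expansive target, whereas $Y$ is discontinuous.

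**Adaptive bias control.** Zhang et al. (2017) and Döring et al. (2025) adapt a weight between Q-learning and double Q-learning. The latter prove convergence when the two tables' weights agree asymptotically, a sufficient condition similar in spirit to blindness. Wang et al. (2021) adapt the number of members in a minimum. Ren et al. (2021) find non-optimal fixed points of double Q-learning under persistent approximation noise. Ours belong to the exact tabular update.

**Sampling without replacement.** We use the classical forward and reverse martingales of a random ordering (Serfling, 1974; see also Manole & Ramdas, 2023). We are not aware of an earlier statement of Lemma 2, or of an earlier convergence analysis of adaptive splits.

## 4. Disagreement After One Backup

We first study a single array, with no distributional assumptions. The expected estimate received by member $k$ is
$$F_k(x)=\mathbb E[Y(J_\tau)\mid\sigma_1=k].$$
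The vector $F(x)$ enters the columns of preceding states, which leads to the question:

> *Can the members disagree more about their targets than about any action?*

For $z\in\mathbb R^K$ with average $\bar z$, define the upper and lower deviations
$$U(z)=\max_k z_k-\bar z,\qquad L(z)=\bar z-\min_k z_k .$$
Without an argument, $U$ and $L$ denote their maxima over the columns of $x$.

**Lemma 1.** *For every blind rule, $U(F(x))\le U$.*

An adaptive rule might stop exactly when its committee is most mistaken. The next lemma bounds this loss with no dependence on $K$ or on the number of actions.

**Lemma 2 (Maximal inequality).** *If $h(a)\ge\max_kx_k(a)$ for all $a$, then $\mathbb E\min_{1\le n\le K}h(\pi(J_n))\ge m$. In particular, taking $h=\bar x+U$,*
$$\mathbb E\max_{1\le n\le K}\big[m-\bar x(\pi(J_n))\big]\le U .$$

**Proposition 1.** *Consider a sequential rule with $\tau\le j<K$, and let $w=K/(K-j)$. Then*
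$$U(F(x))\le wU+cL,\qquad L(F(x))\le wU+L .$$
*If $j=2$, then also $U(F(x))\le(w+c)U$.*

The proofs are in Appendix A. Under a blind rule, upper deviations can create lower ones, but nothing flows back. Adaptivity allows a return flow of strength about $1/K$. For small $j$, the resulting matrix is close to $\left(\begin{smallmatrix}1&1/K\\1&1\end{smallmatrix}\right)$, whose leading eigenvalue is $1+K^{-1/2}$. We will see that growth of this order really occurs.

## 5. EBQL with an Adaptive Split

**Algorithm 1.** Fix $\omega\in(1/2,1]$ and repeat:

1. Choose $(s,a)$ from the history and observe $(r,s')$.
2. Draw a fresh ordering $\sigma$ and apply the split rule to the array at $s'$.
3. For $k=\sigma_1$, set $Q^k(s,a)\leftarrow(1-\alpha)Q^k(s,a)+\alpha\big(r+\gamma Y(J_\tau)\big)$, where $\alpha=n^{-\omega}$ at the $n$-th update of this entry.

The rule $\tau\equiv1$ is EBQL, and Peer et al. use $\omega=0.8$. We say that a rule *converges* in an MDP if every table tends to $Q^*$ almost surely, from every initialization, whenever all pairs are visited infinitely often.

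**Theorem 1.** *In every MDP:*

1. *Every blind rule converges. This includes EBQL and every fixed split.*
2. *If step 3 instead draws $k$ uniformly and independently of $(\sigma,\tau)$, every rule converges.*

Failure takes the following form. A *trap* for a gap rule is an MDP together with an ensemble $Q^\circ$ such that:

- $Q^\circ(s,a)=\bar r(s,a)+\gamma\sum_{s'}P(s'|s,a)F(Q^\circ(s'))$ for all $(s,a)$.
- At every possible next state and for every ordering, $\tau$ and $\pi(J_\tau)$ are constant near $Q^\circ$.
- The greedy policy of the ensemble average is suboptimal.

**Proposition 2.** *In a trap, sample the pairs uniformly and give the rewards independent Gaussian noise of any positive variance. From every initialization, Algorithm 1 tends to $Q^\circ$ with positive probability.*

**Theorem 2.** *A gap rule that uses two sizes $i<j$ has a trap whenever $\gamma^2(1+g)>1$, where*
$$g=\frac{j-1}{K-1}\ \text{ if } i=1,\qquad g=\frac{j-i}{3iK(K-1)}\ \text{ if } i\ge2 .$$
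*Hence a gap rule converges in every MDP if and only if it is constant.*

For example, take $K=5$, the size used by Peer et al. on Atari. Any gap rule that sometimes uses one selector and sometimes more has a trap at every $\gamma\ge0.9$.

Larger ensembles postpone the failure. Let $H^*(K,j)$ be the supremum of those $H_0$ for which every sequential rule with $\tau\le j$ converges in every MDP with $H<H_0$.

**Theorem 3 (The critical horizon).** *We have $H^*(K,1)=\infty$. For $K\ge3$,*
$$\frac{K+1}{3}\le H^*(K,2)\le4(K-1).$$
*For $3\le j<K$,*
$$\Big(\frac1{\sqrt K}+\frac jK\Big)^{-1}\le H^*(K,j)\le\min\Big\{46\sqrt K,\ \frac{4(K-1)}{j-1}\Big\}.$$
*The upper bounds are witnessed by gap rules.*

The same bounds therefore hold for honest rules alone and for gap rules alone. Allowing a third selector lowers the safe horizon from order $K$ to order $\sqrt K$. Further selectors change only the constant until there are about $\sqrt K$ of them. Appendix B proves the convergence statements, and Appendix C constructs the traps.

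## 6. A Three-Member Example

Let $K=3$ and $\gamma=0.9$. The learner consults a second member when its own gap is below $1$, and otherwise selects alone. There are six states $u_k,v_k$, for $k\in[3]$. The table describes $u_1$ and $v_1$, and the others follow by permuting the indices.

| State | Transition | Reward | Column of $Q^\circ$ |
|---|---|---|---|
| $u_1$ | to $v_1$ | $16.2$ | $(-36,0,0)$ |
| $u_1$ | to $v_2$ | $16.2$ | $(0,-36,0)$ |
| $u_1$ | to $v_3$ | $16.2$ | $(0,0,-36)$ |
| $u_1$ | to $u_1$ with probability $1/3$, else end | $4.8$ | $(3,-6,-6)$ |
| $v_1$ | to $v_1$ | $16.2$ | $(-36,0,0)$ |
| $v_1$ | to $u_1$ | $-25.6$ | $(-31,-58,-58)$ |

**Analysis:** At $u_1$, member 1 has gap $3$ and selects the fourth action alone. The others have gap $0$ and consult a partner. Every pair selects the action that the remaining member values at $-36$. Thus $F(u_1)=(-6,-36,-36)$.

At $v_1$ everyone selects alone, and $F(v_1)=(-58,-18,-18)$. This ordinary EBQL backup raises the largest pairwise difference from $36$ to $40$.

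Substituting these targets reproduces every column, and all the choices survive small perturbations. No estimate exceeds $3$, yet $V^*=162$ at all six states. Add a start state where, for zero reward, the agent either quits or enters $v_1$. All three members quit, forgoing a value of $145.8$. By Theorem 1, always consulting and never consulting both learn this MDP correctly.

## 7. Summary and Future Work

Adapting the split of EBQL can destroy convergence even though each estimate remains statistically valid and each fixed split converges. We determined the order of the horizon at which this becomes possible. An honest rule with an independently drawn learner keeps both one-step underestimation and convergence.

The negative results are worst-case statements. The MDPs behind the $\sqrt K$ bound are large, and we do not estimate the probability of entering a trap. Gap thresholds that shrink over time are covered by our convergence results but not by Theorem 2. The sharp constants in Theorem 3 also remain open.

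## A. Proofs for Section 4

For a committee $J$ with $p=|J|/K<1$, we have
$$\bar x(\pi(J))=p\,x_J(\pi(J))+(1-p)Y(J).\tag{1}$$

### A.1 Proof of Lemma 1

Since $U$ is convex, we may assume $\tau\equiv n$. Put $J=J_n$ and $R=x_J(\pi(J))$. By (1), $\bar x\le m$ and $R-\bar x(\pi(J))\le U$,
$$(1-p)R-U\le(1-p)Y(J)\le m-pR .$$
Also $\mathbb ER\ge\mathbb Ex_J(a^*)=m$. As $F_k=\mathbb E[Y\mid k\in J]$ and $\bar F=\mathbb EY$,
$$\begin{aligned}F_k-\bar F&=(1-p)\big(\mathbb E[Y\mid k\in J]-\mathbb E[Y\mid k\notin J]\big)\\&\le m-p\,\mathbb E[R\mid k\in J]-(1-p)\,\mathbb E[R\mid k\notin J]+U\\&=m-\mathbb ER+U\le U.\qquad\blacksquare\end{aligned}$$

### A.2 Proof of Lemma 2

Define
$$T_n=\min_{n\le i\le K}h(\pi(J_i)),\qquad B_n=\max\{x_{J_n}(a):h(a)\le T_n\}.$$
Then $B_K=m$ and $B_1\le T_1$.

Let $b$ be the first maximizer in the definition of $B_{n+1}$. We claim that $B_n\ge x_{J_n}(b)$. If $T_n=T_{n+1}$, then $b$ is admissible for $B_n$. Otherwise $T_n=h(\pi(J_n))$, so $\pi(J_n)$ is admissible and $B_n$ is the unrestricted maximum.

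Given $J_{n+1},\dots,J_K$, the action $b$ is known, and $J_n$ is obtained by deleting a uniform element of $J_{n+1}$. Hence the conditional mean of $x_{J_n}(b)$ is $B_{n+1}$. It follows that $\mathbb ET_1\ge\mathbb EB_1\ge\dots\ge\mathbb EB_K=m$. ∎

### A.3 Proof of Proposition 1

Since $\bar x(\pi(J))\le\bar x(a^*)$ and $x_J(\pi(J))\ge x_J(a^*)$, we have $Y(J)\le x_{J^c}(a^*)$. The sequence $x_{J_n^c}(a^*)$, $n<K$, is a martingale. Optional stopping gives
$$F_k\le m_k:=x_{[K]\setminus k}(a^*)=m+c\,(m-x_k(a^*)).\tag{2}$$
Thus $\bar F\le m$ and $m-cU\le m_k\le m+cL$.

Let $h=\bar x+U$ and $X_n=h(\pi(J_n))$. For $n\le j$, equation (1) gives $Y(J_n)\ge\bar x(\pi(J_n))-nU/(K-n)$, so
$$X_n-wU\le Y(J_n)\le X_n\le m+U.\tag{3}$$
By Lemma 2, $\bar F\ge m-wU$. Together with (2), this proves the first inequality. Moreover, $X_n\ge x_{J_n}(\pi(J_n))\ge x_{J_n}(a^*)\ge m-L$. Hence $F_k\ge m-L-wU$, which proves the second.

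Now let $j=2$, fix $k$, and condition on its position in $\sigma$.

- If $k\notin J_2$, apply Lemma 2 to the array without row $k$. The conditional mean of $X_\tau$ is at least $m_k\ge F_k$.
- If $\sigma_1=k$, the conditional mean is at least $F_k$ by (3).
- If $\sigma_2=k$, then $l=\sigma_1$ is uniform outside $k$, and $X_\tau\ge X_1+X_2-(m+U)$.

In the last case, $X_1\ge x_l(a^*)$, whose mean is $m_k\ge m-cU$. Also,
$$X_2\ge Y(\{k,l\}),\qquad X_2\ge x_l(\pi(\{k,l\}))\ge x_l(\pi(\{k\})).$$
The final inequality holds because $\pi(\{k\})$ maximizes $x_k$, while $\pi(\{k,l\})$ maximizes $x_k+x_l$. The averages over $l$ of these two lower bounds are the expected estimates of learner $k$ with sizes $2$ and $1$. Since the rule is sequential, $F_k$ is a mixture of them. The conditional mean of $X_\tau$ is therefore at least $F_k-(1+c)U$.

The last case has probability $1/K$, and $(1+c)/K=c$. By (3), $\bar F\ge F_k-cU-wU$. ∎

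## B. Convergence

**Lemma 3.** *Let $G$ be either $z\mapsto U(z)$ or $z\mapsto\max\{U(z),L(z)/\sqrt K\}$. Suppose that at every step the expected estimates satisfy $G(F(x))\le\rho\max_aG(x(a))$. If $\gamma\rho<1$, the algorithm converges.*

*Proof.* We subtract the averaged noise, following Tsitsiklis (1994). We use the standard fact that $W_{n+1}=(1-\beta_n)W_n+\beta_n(\xi_n+e_n)$ tends to zero if $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, $\sum\beta_n\xi_n$ converges and $e_n\to0$.

*Boundedness.* For each entry, let $Z$ average its reward noise with its own step sizes, starting from zero. Then $Z\to0$, so $B=\sup\|Z\|_\infty$ is almost surely finite. Since $|Y|\le\|Q\|_\infty$, induction gives
$$\|Q-Z\|_\infty\le\max\{\|Q_0\|_\infty,\ H(\|\bar r\|_\infty+B)\}.$$

*A common step size.* Fix $(s,a)$. Let $q_n$ be its column before its $n$-th visit, and let $\alpha_n^k$ be the step that member $k$ would use. Put $\beta_n=K^{\omega-1}n^{-\omega}$. The updated members are i.i.d. uniform, so $\alpha^k_n/(K\beta_n)\to1$. Consequently,
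$$q_{n+1}=(1-\beta_n)q_n+\beta_n(y_n+\xi_n+e_n),\qquad y_n=\mathbb E[r+\gamma F(Q(s'))\mid\text{past}].$$
Here $e_n\to0$, and the $\xi_n$ are martingale differences whose conditional variances are bounded along almost every path. As $\sum\beta_n^2<\infty$, the series $\sum\beta_n\xi_n$ converges. Thus $W_n\to0$, where $W_1=0$.

Now $q_n-W_n$ is a convex combination of $q_1,y_1,\dots,y_{n-1}$ in which the weight of each fixed term vanishes. For every convex Lipschitz function $\phi$, it follows that
$$\limsup\phi(q_n)\le\limsup\phi(y_n).\tag{4}$$

*Agreement.* The function $G$ is convex, positively homogeneous and unchanged by adding constants. Let $D=\max_{s,a}\limsup G(Q(s,a))$. By (4), $D\le\gamma\rho D$, so $D=0$. The tables therefore agree asymptotically, and $Y=\max_{a'}\bar Q(s',a')+o(1)$.

*The limit.* Apply (4) with $\phi(z)=|\bar z-Q^*(s,a)|$. The quantity $E=\limsup\|\bar Q-Q^*\|_\infty$ satisfies $E\le\gamma E$, so $E=0$. ∎

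**Proof of Theorem 1.** For part 1, take $G=U$ and $\rho=1$, by Lemma 1. For part 2, all members receive the same expected estimate, so $\rho=0$. ∎

**Lower bounds in Theorem 3.** The case $j=1$ follows from Theorem 1. For $j=2$, take $G=U$ and $\rho=w+c\le(K+1)/(K-2)$. Then $H<(K+1)/3$ implies $\gamma\rho<1$.

For general $j$, take the second choice of $G$. Since $cK\le w$, Proposition 1 allows
$$\rho=\max\{w+c\sqrt K,\ 1+w/\sqrt K\}\le w(1+K^{-1/2}).$$
Hence $1/\rho\ge1-j/K-K^{-1/2}$, which gives the stated bound. ∎

## C. Traps

### C.1 Proof of Proposition 2

Let $\mathcal TQ=\bar r+\gamma PF(Q)$. Choose $\delta>0$ such that all committee sizes and selections are constant on the ball $\|Q-Q^\circ\|_\infty\le\delta$. On this ball, each $F_k$ is a fixed average of entries, so
$$\|\mathcal TQ-Q^\circ\|_\infty\le\gamma\|Q-Q^\circ\|_\infty.$$
The targets there have variance at most a constant $C$.

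Wait until every entry has had at least $n_0$ updates. Gaussian noise has full support. Hence, with positive probability, the next updates touch each entry once and leave it within $\delta/2$ of $Q^\circ$.

From then on, let $\xi$ be the target of the updated entry minus the corresponding entry of $\mathcal TQ$, and set $\xi=0$ after any exit from the ball. Let $W$ average $\xi$ with each entry's step sizes, starting from zero. For each entry, $\sum\alpha\xi$ is a martingale of total variance at most $C\sum_{n>n_0}n^{-2\omega}$. Summation by parts bounds $|W|$ by twice its largest absolute partial sum. For large $n_0$, Doob's inequality and a union bound give $\sup\|W\|_\infty\le(1-\gamma)\delta/2$ with probability at least $1/2$.

Each update replaces an entry of $Q-W$ by a convex combination of itself and the entry of $\mathcal TQ$. On the above event, induction gives $\|Q-W-Q^\circ\|_\infty\le(1+\gamma)\delta/2$, so $Q$ never leaves the ball. Since $W\to0$, the quantity $\limsup\|Q-Q^\circ\|_\infty$ is at most $\gamma$ times itself, and is zero. ∎

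### C.2 From Arrays to MDPs

Fix a set $\mathcal N$ of sizes. A *labelled array* has a label from $\mathcal N$ on every column. We require each member to have a unique favourite column, and take $\tau$ to be the label of the learner's favourite. We also require each committee that occurs to have a unique best column. The array's *output* is $F(x)$.

A *body* is a closed convex subset of $\mathbb R^K$ that is invariant under permutations and under adding constants, is bounded modulo constants, and contains a non-constant vector. Write $\langle A\rangle$ for the smallest body containing $A$. Every body has $0$ in its interior, since the permutations of a nonzero mean-zero vector average to zero and span the mean-zero subspace.

Let $\Phi(\mathcal C)$ be the closed convex hull of the outputs of all labelled arrays with columns in the body $\mathcal C$. It is invariant under permutations and under adding constants. The map $\Phi$ is monotone and positively homogeneous.

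**Lemma 4.** *Suppose that bodies $\mathcal C,\mathcal C'$ satisfy $\mathcal C'\subseteq\Phi(\mathcal C)$ and $\Lambda\mathcal C\subseteq\Phi(\mathcal C')$. If $\gamma^2\Lambda>1$, every gap rule using all sizes in $\mathcal N$ has a trap.*

*Proof.* Put $\lambda=\sqrt\Lambda$ and $\mathcal D=\operatorname{conv}(\mathcal C\cup\lambda^{-1}\mathcal C')$. Then $\lambda\mathcal D\subseteq\Phi(\mathcal D)$. As $\gamma\lambda>1$, the set $\gamma^{-1}\mathcal D$ lies in the interior of $\Phi(\mathcal D)$. Each of its points is therefore interior to the convex hull of finitely many outputs. By compactness modulo constants, there are finitely many labelled arrays $x^s$, with columns in $\mathcal D$ and outputs $F^s$, such that
$$\mathcal D\subseteq\gamma\operatorname{conv}\{F^s\}+\mathbb R .$$

*Implementing the labels.* For $n\in\mathcal N$, choose $\Delta_n>0$ in the interior of a piece on which $f=n$. Multiply all arrays by a common constant so that every member's gap exceeds all the $\Delta_n$. For each column with label $n$, add a copy lowered by $\Delta_n$. The copies are never selected, and a learner whose favourite has label $n$ now has gap $\Delta_n$. The gap rule thus follows the labels, also after small perturbations.

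*The MDP.* Every column can be written as
$$x^s(a)=\bar r(s,a)+\gamma\sum_{s'}P(s'|s,a)F^{s'}$$
for a scalar $\bar r(s,a)$ and a probability vector $P(\cdot|s,a)$. This defines an MDP with the first two properties of a trap.

*The policy.* Suppose that $\bar F^s=V^*(s)$ for every $s$. Then $\bar x^s(a)=Q^*(s,a)$, so $\bar F^s=m$ at each state, and equality holds in (2) for every $k$. Thus the range of $F^s$, its maximum minus its minimum, is $c$ times the range of a column. That range is at most $\gamma$ times the largest range of any $F^{s'}$. All outputs are then constant vectors, which is impossible because $\mathcal D$ is a body.

Hence $\bar F^s\ne V^*(s)$ for some $s$. Add a start state with two actions. One enters $s$ with reward zero. The other ends the episode with a reward strictly between $\gamma\bar F^s$ and $\gamma V^*(s)$. The ensemble average ranks them wrongly. ∎

### C.3 Proof of Theorem 2

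Take $\mathcal N=\{i,j\}$, $\mathcal C=\langle[0,1]^K\rangle$, and a set $R$ of $j$ members. We apply Lemma 4 with $\mathcal C'=(1+g)\langle1_R\rangle$ and $\Lambda=1+g$.

**Step 1: $(1+g)1_R\in\Phi(\mathcal C)$.**

For $i=1$, use the column $1_R$ and the columns $\varepsilon-1+1_{\{l\}}$ for $l\notin R$, with $0<\varepsilon<1$. Label them all $1$. Members of $R$ select $1_R$ and receive $c(j-1)=g$. Each other member selects its own column and receives $\varepsilon-1$. Let $\varepsilon\to0$.

For $i\ge2$, let $0<\varepsilon<\eta=1/(3K)$ and use the columns
$$\eta1_R,\qquad \frac{\eta|I\cap R|}{i}+\varepsilon-1_{I^c}\ \ (|I|=i),\qquad 2\eta-1_{\{l\}^c}\ \ (l\in[K]).$$
Member $l$ favours its own column of the third kind. Label it $j$ if $l\in R$ and $i$ otherwise. The other labels are irrelevant.

A column of the second or third kind has average at most $2\eta-1/K<0$ over any committee not contained in its index set. Committees of size $j$ therefore select $\eta1_R$, while a committee $I$ of size $i$ selects its own column. Thus
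$$F_l=\eta c(j-1)\ \ (l\in R),\qquad F_l=\eta c\,\frac{(i-1)j}{i}+\varepsilon-1\ \ (l\notin R).$$
As $\varepsilon\to0$, the difference tends to $1+\eta c(j-i)/i=1+g$.

**Step 2: $\mathcal C\subseteq\Phi(\langle1_R\rangle)$.**

Put $t_j=1$ and $t_1=t_i=\eta$, where now $\eta>0$ is arbitrarily small. Let $0<\varepsilon<\eta/K$. For every set $I$ of size $n\in\{1,i,j\}$, use the column $\varepsilon/n-t_n1_{I^c}$. These lie in $\langle1_R\rangle$ for small $\eta$.

A committee $I$ selects its own column. Indeed, the columns of strict supersets have a smaller average, and all other columns have a negative one. In particular, each member favours its own singleton column, so we may assign the sizes $i$ and $j$ to the learners freely. A learner with size $n$ receives $\varepsilon/n-t_n$. Letting $\eta\to0$ gives every vector in $\{-1,0\}^K$.

Lemma 4 now supplies the trap. The equivalence in Theorem 2 follows from Proposition 2 and Theorem 1. ∎

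### C.4 The Square-Root Construction

The construction maintains a queue of about $\sqrt K$ increasingly pessimistic members. In each round they all move one place deeper, and the deepest is used to increase the upper deviation.

**Lemma 5.** *Let $K\ge242$, $M=\lfloor\sqrt{K/2}\rfloor$ and $\Lambda=1+c(M-5)/4$. If $\gamma^2\Lambda>1$, every gap rule using the sizes $1,2,3$ has a trap.*

*Proof.* Let $N=\{M+1,\dots,K\}$. Define depths $d_i=1+\frac56(i-1)$ for $i\le M$, and $d_l=1$ for $l\in N$. Since $M\ge11$, we have $D:=d_M=(5M+1)/6\ge9$. Put
$$\mathcal C=\Big\langle\prod_k[-d_k,0]\Big\rangle,\qquad S=\sum_kd_k-1 .$$

*Columns.* For $I\subseteq N$, let $p_I$ equal $0$ on $I$ and $-d_k$ at every other $k$. For $i\le M$, let $q_i$ be the average over $l\in N$ of $p_{\{l\}}$ with coordinates $i$ and $l$ exchanged. Then $q_i$ equals $0$ at $i$, equals $-d_k$ at other $k\le M$, and equals $-\eta_i$ on $N$, where $\eta_i=1+(d_i-1)/|N|\in[1,2]$. Both $p_{\{l\}}$ and $q_i$ have coordinate sum $-S$.

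Take $0<\varepsilon<1/12$ and use the following columns, all of which lie in $\mathcal C$. Subtracting $p_N$ from every column changes no selection, so we also list the excess over $p_N$.

| Name | Column | Label | Excess over $p_N$ |
|---|---|---|---|
| one- or two-element $I\subseteq N$ | $p_I+\varepsilon/\lvert I\rvert$ | 2 | $\varepsilon/\lvert I\rvert-1$ on $N\setminus I$; $\varepsilon/\lvert I\rvert$ elsewhere |
| private $i$, for $i<M$ | $q_i-d_i+2\varepsilon$ | 1 | $2\varepsilon$ at $i$; at most $2\varepsilon-1$ elsewhere |
| flat | $p_N+\frac12 1_{\{M\}}$ | 1 | $\frac12$ at $M$; $0$ elsewhere |
| bait | $q_M-\frac{D-3}2$ | 3 | $\frac{D+3}2$ at $M$; $-\frac{D-3}2$ at $i<M$; $-\frac{D-3}2-\eta_M$ on $N$ |

*Selections.* Let $l,l'\in N$ and $i<M$. Summing the excesses gives the following unique choices.

- Member $l$ favours column $\{l\}$, member $i$ favours private $i$, and member $M$ favours the bait.
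- The pair $\{l,l'\}$ selects its own column, with sum $\varepsilon$.
- The pair $\{l,i\}$ selects column $\{l\}$, with sum $2\varepsilon$.
- The pair $\{l,M\}$ selects the bait, with sum $3-\eta_M\ge1$.
- A triple containing $M$ selects the flat column, with sum $1/2$. The bait has sum at most $(9-D)/2\le0$.

*Output.* Let $\varepsilon\to0$. Using $|N|-1=K-1-M$, we obtain
$$F_M=-c\sum_{i<M}d_i=-cS+1-c(M-D),\qquad F_i=-cS-d_i\quad(i<M).$$
A learner $l\in N$ with partner $k\ne M$ receives $-(S-d_k)/(K-2)$. With partner $M$ it receives
$$-\frac{D-3}{2}-\frac{S-\eta_M}{K-2}\le-\frac{D-3}2-\frac{S-d_M}{K-2}.$$
Since $\sum_{k\ne l}d_k=S$, averaging over partners gives $F_l\le-cS-c(D-3)/2$. As $M-D=(M-1)/6$,
$$F_M-F_l\ge1-c(M-D)+\frac{c(D-3)}2=\Lambda,$$
$$F_M-F_i=d_{i+1}+\frac16-\frac{c(M-1)}6\ge\Lambda d_{i+1}.$$
The last inequality follows from $d_{i+1}\le M$ and
$$c\Big(\frac{M(M-5)}4+\frac{M-1}6\Big)\le\frac{cM^2}4\le\frac16 .$$

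Subtract $F_M$ from the output, move coordinate $M$ to position $1$, and move each $i<M$ to position $i+1$. This yields $z\in\Phi(\mathcal C)$ with $z_1=0$ and $z_k\le-\Lambda d_k$ for all $k\ge2$. Let $\mathcal C'=\langle z\rangle$.

*Return step.* Let $z^l$ be $z$ with coordinates $1$ and $l$ exchanged. Since $d_1$ is the smallest depth, $z^l_l=0$ and $z_k^l\le-\Lambda d_k$ for $k\ne l$.

Given $y$ with $-\Lambda d_k<y_k\le0$ for all $k$, use the columns $y_l+z^l$, $l\in[K]$, all labelled $1$. Member $k$ sees $y_k$ in its own column and at most $-\Lambda d_k$ in every other. It therefore receives $y_k+c\sum_iz_i$, so the output is $y$ plus a constant. Taking closures gives $\Lambda\mathcal C\subseteq\Phi(\mathcal C')$, and Lemma 4 applies. ∎

### C.5 Upper Bounds in Theorem 3

For $0<g\le1$, concavity gives $1-(1+g)^{-1/2}\ge g/4$. Hence $H>4/g$ implies $\gamma^2(1+g)>1$. Theorem 2 with $i=1$, together with Proposition 2, yields $H^*(K,j)\le4(K-1)/(j-1)$ for all $j\ge2$.

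Let $j\ge3$. If $K<242$, this bound is at most $2K\le46\sqrt K$. If $K\ge242$, then $M-5\ge(M+1)/2>\frac12\sqrt{K/2}$, and Lemma 5 gives
$$H^*(K,j)\le\frac{16(K-1)}{M-5}\le32\sqrt{2K}\le46\sqrt K.\qquad\blacksquare$$
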